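# Nearly Tight Error Bounds for Unbiased Sums under Multiplicative Per-Record Differential Privacy

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how accurately sums of nonnegative values can be released, without bias, under the privacy guarantee of the log transformation mechanism of Finley et al. With offset $a>0$ and scale $\sigma>0$, this guarantee bounds the concentrated privacy loss of changing a value from $x$ to $x'$ by $\ln^2\!\big(\frac{x+a}{x'+a}\big)/2\sigma^2$, counting an absent record as a zero. Their mechanism has variance $(e^{\sigma^2}-1)(q+a)^2$ on a sum $q$.

For a single sum, we show that $q$ can be replaced in this formula by the largest summand. The cost is a factor that is bounded uniformly in $\sigma$ and tends to 1 both as $\sigma\to0$ and as $\sigma\to\infty$. No unbiased mechanism with the same guarantee goes below the resulting formula on any database.

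For linear workloads over $N$ cells and fixed $\sigma$, we determine up to a constant the least mean squared error that an unbiased mechanism can have on each database. In general, no one mechanism comes close to this error on all databases. For the worst workload, the best possible factor is
$$\exp\Big(\sigma\sqrt{8\ln N}-\Theta\big((\ln N)^{1/4}\big)\Big)\qquad\text{as }N\to\infty .$$

## 1. Introduction

Statistical agencies publish employment and payroll totals for many groupings of business establishments, and they must not reveal what any establishment reported. A few establishments are thousands of times larger than the typical one, so noise that hid all of them equally would swamp the totals. Per-record zero-concentrated differential privacy (PRzCDP) responds by letting privacy loss depend on the record [Seeman et al., 2024]. Finley et al. [2026] designed unbiased mechanisms for which this loss grows slowly with a record's size.

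Among their mechanisms, only the log transformation mechanism bounds the loss from a given percentage change independently of the record's size. However, its standard deviation is proportional to the total being released, so its relative error does not vanish however many establishments are summed. We ask how much of this error is forced by the guarantee, if the release is to remain unbiased.

For one sum, only the error due to the largest record is forced. For overlapping sums, the least possible error on a database is given by a factorization norm, weighted by the largest record in each cell. These weights are confidential, and a mechanism must pay to adapt to them. Our main result determines that price. It grows faster than every power of $\ln N$, where $N$ is the number of cells. This contrasts with ordinary concentrated differential privacy, where one Gaussian mechanism is nearly optimal among unbiased mechanisms on every database [Nikolov and Tang, 2024].

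The idea of scaling noise to the largest record is known. Haney et al. [2017] apply it to establishment data through smooth sensitivity [Nissim et al., 2007], a technique that Bun and Steinke [2019] extend to concentrated privacy. The pnc-mechanism of Webb et al. [2025] calibrates Gaussian noise to private upper bounds on the records, and clips when a bound fails. Our contribution for one sum is a comparison with the exact lower bound that is uniform in $\sigma$ and sharp at both extremes. Fitzsimons [2026] proves that the log transformation is rate-optimal in a different problem, in which records have unit size and the budget depends on the count. We know of no earlier bounds on the price of adaptation for workloads under the multiplicative guarantee.

Section 2 sets out the model. Section 3 identifies the optimal error on each database, and Section 4 treats a single sum. Sections 5 and 6 give the lower and upper bounds for workloads, and Section 7 concludes.

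Our contributions, all under the log transformation mechanism's guarantee, are these:

- For every linear workload and database, we determine the least mean squared error of an unbiased mechanism, up to a factor depending only on $\sigma$ (Corollary 3.3).
- For one sum, we give an unbiased mechanism that is within a universal constant of optimal on every database. The factor tends to 1 as $\sigma\to0$ and as $\sigma\to\infty$ (Theorem 4.2).
- For fixed $\sigma$ and the worst workload over $N$ cells, we show that the best such factor is $\exp(\sigma\sqrt{8\ln N}-\Theta((\ln N)^{1/4}))$. We also find the leading term of its logarithm when the number of queries is limited (Theorem 6.5).
- We prove the lower bound for ordinary groupby sums. It uses only the protection against adding or removing a record, and it tolerates a bias of one quarter of the answer's norm (Theorem 5.2).

## 2. Preliminaries

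### 2.1. Data Model

Fix $a>0$ and $\sigma>0$. A record is a pair $(j,x)$ consisting of a *cell* $j\in[N]$, such as a county and industry, and a *value* $x\ge0$. Its *size* is $w=x+a$. A database $D$ is a finite multiset of records. Let $q_j(D)$ be the total value in cell $j$. Let $u_j(D)$ be the largest size in that cell, with $u_j(D)=a$ if the cell is empty.

A *workload* of $m$ queries is given by nonzero columns $A_1,\dots,A_N\in\mathbb R^m$. Its answer is $Q(D)=\sum_jq_j(D)A_j$. A single sum is the case $N=m=1$, $A_1=1$. A mechanism $M$ is *unbiased* if $\mathbb E M(D)=Q(D)$ for every $D$. Its error is
$$\operatorname{err}(M,D)=\mathbb E\|M(D)-Q(D)\|^2 .$$

Throughout, $\|\cdot\|$ is the Euclidean norm and $t_+=\max\{t,0\}$. The variables $Z,Z_1,Z_2,\dots$ are independent standard Gaussians.

### 2.2. Multiplicative Per-Record Privacy

Write $d_\alpha$ for the Rényi divergence of order $\alpha$.

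**Definition 2.1** (Log Privacy). A mechanism $M$ has *cost* $c$ if
$$d_\alpha\big(M(D)\,\|\,M(D')\big)\le\frac{\alpha c}{2}\ln^2\frac{x+a}{x'+a}\qquad\text{for all }\alpha\in(1,\infty)$$
whenever $D'$ is obtained from $D$ by replacing a record $(j,x)$ with $(j,x')$. The same bound is required when a record is added or removed, with the absent record given the value 0. The mechanism is *log-private* if it has cost $\sigma^{-2}$.

The condition on additions and removals is $P$-PRzCDP, meaning $d_\alpha\le\alpha P(x)$, with policy function $P(x)=\ln^2(1+x/a)/2\sigma^2$. The condition on replacements is bounded PRzCDP for changes within a cell. These are the guarantees that Finley et al. [2026, Corollary 4.7 and Appendix E] prove for the release $(q_j+a)e^{\sigma Z_j-\sigma^2/2}-a$.

**Definition 2.2** (Optimal Error and Ratio). For a given workload, $\operatorname{OPT}(D)$ is the infimum of $\operatorname{err}(M,D)$ over unbiased log-private mechanisms. The *ratio* of $M$ is $\sup_D\operatorname{err}(M,D)/\operatorname{OPT}(D)$. We write
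$$R(N,m)=\sup_{A}\ \inf_M\ (\text{ratio of }M),$$
where $A$ ranges over workloads with at most $N$ cells and at most $m$ queries, and $M$ over unbiased log-private mechanisms. We allow $m=\infty$.

### 2.3. Gaussian Noise and Factorization

For $\Sigma\succeq0$, let $\mathcal E(\Sigma)=\{\Sigma^{1/2}z:\|z\|\le1\}$, and let $\|\cdot\|_\Sigma$ be the possibly infinite norm with this unit ball. Then $\|v\|_\Sigma\le1$ if and only if $vv^\top\preceq\Sigma$.

A dot denotes the derivative with respect to the log size $\ln w$ of one record. All statistics that we differentiate are locally Lipschitz in $\ln w$ and unaffected by records of value 0. Derivative bounds are needed only almost everywhere.

**Lemma 2.3** (Composition and Gaussian Noise [Bun and Steinke, 2016]). Costs add under adaptive composition and are preserved by post-processing. If a statistic $T$ as above satisfies $\|\dot T\|_\Sigma\le1$ for every record, then $T(D)+\mathcal N(0,\lambda^2\Sigma)$ has cost $\lambda^{-2}$.

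*Proof.* The first claim is the composition and data processing inequalities for $d_\alpha$, applied to a fixed pair of databases. For the second, a change of $t$ in one log size moves $T$ by at most $|t|$ in $\|\cdot\|_\Sigma$. The divergence between the two Gaussians is therefore at most $\alpha t^2/2\lambda^2$. ∎

When analyzing one stage of a mechanism, we treat the outputs of earlier stages as public constants.

For weights $b\in[0,\infty)^N$, define
$$\Gamma(b)=\min\big\{\operatorname{tr}\Sigma:\ \Sigma\succeq b_j^2A_jA_j^\top\text{ for all }j\big\}.$$
Up to normalization, this is the squared factorization norm that governs the mean squared error of Gaussian mechanisms for the columns $b_jA_j$ [Edmonds et al., 2020]. For positive weights $u$, the definition gives
$$\max_jb_j^2\|A_j\|^2\le\Gamma(b)\le\max_j(b_j/u_j)^2\,\Gamma(u).\tag{1}$$

## 3. The Optimal Error on a Database

We begin with a lower bound. It applies the inequality of Hammersley [1950] and Chapman and Robbins [1951], as Nikolov and Tang [2024] do for ordinary concentrated privacy. Here we may choose how far to move a record, and the right choice recovers the lognormal variance exactly.

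**Theorem 3.1** (Lower Bound on Every Database). For every workload and database,
$$\operatorname{OPT}(D)\ge(e^{\sigma^2}-1)\,\Gamma(u(D)).$$

*Proof.* Let $M$ be unbiased and log-private. We may assume that $M(D)$ has a finite covariance matrix $\Sigma$. Fix a cell $j$, and form $D'$ by multiplying the size of a largest record in that cell by $e^{\sigma^2}$. If the cell is empty, add a record of size $ae^{\sigma^2}$. Then
$$Q(D')-Q(D)=(e^{\sigma^2}-1)u_jA_j,\qquad d_2\big(M(D')\,\|\,M(D)\big)\le\sigma^2 .$$
Under $M(D)$, the likelihood ratio $\Lambda$ of $M(D')$ to $M(D)$ thus has mean 1 and variance at most $e^{\sigma^2}-1$. For any $v$, unbiasedness and Cauchy–Schwarz give
$$\langle v,Q(D')-Q(D)\rangle^2=\operatorname{Cov}\big(\langle v,M(D)\rangle,\Lambda\big)^2\le(e^{\sigma^2}-1)\,v^\top\Sigma v .$$
Hence $\Sigma\succeq(e^{\sigma^2}-1)u_j^2A_jA_j^\top$ for every $j$. The error is $\operatorname{tr}\Sigma$, and the result follows. ∎

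In particular, the log transformation mechanism is exactly optimal for a single sum on databases with at most one record.

The next mechanism splits each record at a public threshold. It handles the excess above the thresholds by multiplying a noisy total by the shares of that total. This avoids clipping bias while using only Gaussian noise.

> **Algorithm 1: Fixed-threshold mechanism**
>
> *Input:* database $D$, public thresholds $\tau_j\ge a$, scales $\sigma_1,\sigma_2>0$.
>
> 1. Summing over the records in cell $j$, set $C_j=\sum(\min\{w,\tau_j\}-a)$ and $X_j=\sum(w-\tau_j)_+$.
> 2. Set $S=1+\sum_jX_j/\tau_j$ and $\tilde S=S\xi$, where $\xi=e^{\sigma_1Z-\sigma_1^2/2}$.
> 3. Draw $G\sim\mathcal N(0,\Sigma)$, where $\Sigma$ attains $\Gamma(\tau)$. Let $\kappa=1$ if $N=1$, and $\kappa=2$ otherwise.
> 4. Output $\sum_j\big(C_j+\tilde SX_j/S\big)A_j+\sigma_2\max\{1,\kappa\tilde S\}\,G$.

**Lemma 3.2** (Guarantees for Fixed Thresholds). Algorithm 1 is unbiased and has cost $\sigma_1^{-2}+\sigma_2^{-2}$. Its error is at most
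$$\Big[(e^{\sigma_1^2}-1)(S-1)^2+\kappa^2\sigma_2^2S^2\,\mathbb E\max\{1,\xi\}^2\Big]\Gamma(\tau).$$

*Proof.* Consider a record of size $w$ in cell $j$. If $w<\tau_j$, then $\dot S=0$. If $w>\tau_j$, then $\dot S=w/\tau_j\le S$. So releasing $\ln\tilde S$ has cost $\sigma_1^{-2}$.

Now hold $\tilde S$ fixed. If $w<\tau_j$, the mean in Step 4 has derivative $wA_j$, whose $\Sigma$-norm is at most 1. If $w>\tau_j$, the derivative is
$$\tilde S\,\frac{\dot S}{S}\Big(\tau_jA_j-\sum_i\frac{X_i}{\tau_iS}\,\tau_iA_i\Big).$$
The coefficients $X_i/(\tau_iS)$ are nonnegative and sum to less than 1. The $\Sigma$-norm is therefore at most $2\tilde S$, and at most $\tilde S$ when $N=1$. Thus Step 4 has cost $\sigma_2^{-2}$.

Since $q_j=C_j+X_j$, the output minus $Q(D)$ is
$$(\xi-1)\sum_jX_jA_j+\sigma_2\max\{1,\kappa S\xi\}\,G .$$
The two terms are centered and uncorrelated. By (1), $\|\sum_jX_jA_j\|\le(S-1)\sqrt{\Gamma(\tau)}$, which gives the error bound. ∎

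**Corollary 3.3** (Optimal Error). For every workload and database,
$$(e^{\sigma^2}-1)\,\Gamma(u(D))\le\operatorname{OPT}(D)\le8\sigma^2(1+e^{2\sigma^2})\,\Gamma(u(D)).$$

*Proof.* Fix $D$. Take Algorithm 1 with $\sigma_1=\sigma_2=\sqrt2\,\sigma$ and with the constants $\tau=u(D)$ built in. This mechanism is unbiased and log-private on all inputs. On the input $D$ it has $S=1$, and $\mathbb E\max\{1,\xi\}^2\le1+e^{\sigma_1^2}$. ∎

This proof uses a different mechanism for each database. We now ask how well one mechanism can do on all of them.

## 4. Mechanisms for a Single Sum

### 4.1. Choosing a Threshold

Clipping at a privately chosen high quantile is standard [Amin et al., 2019; Huang et al., 2021]. We use an exponential mechanism [McSherry and Talwar, 2007] on the log scale. Its accuracy depends on neither the number of records nor their range.

Given positive numbers $w_1,\dots,w_n$, a floor $a_0>0$, and parameters $\eta,\beta>0$, let
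$$H(y)=\sum_i(\ln w_i-y)_+ .$$
An *$(\eta,\beta)$-threshold* is $\tau=e^Y$, where $Y$ has density proportional to $e^{-\eta H(y)-\beta y}$ on $[\ln a_0,\infty)$. Numbers $w_i\le a_0$ do not affect it. Unless we say otherwise, the $w_i$ are record sizes and $a_0=a$.

**Lemma 4.1** (Threshold Guarantees). An $(\eta,\beta)$-threshold has cost $\eta^2/4$. Let $u=\max\{a_0,w_1,\dots,w_n\}$ and $X=\sum_i(w_i-\tau)_+$. For $1\le p\le\beta/2$,
$$\|\max\{\tau,u\}\|_{L^p}\le e^{2/\beta}u,\qquad\|X\|_{L^p}\le\frac{2\beta}{\eta}\,u .$$

*Proof.* Privacy follows from the bounded-range argument of Cesar and Rogers [2021]. Raising one $\ln w_i$ by $t$ raises each $H(y)$ by an amount in $[0,t]$. So the log likelihood ratio $\ell$ of the two laws, taken in either order, lies in an interval of length $\eta t$.

Let $K(\alpha)=\ln\mathbb Ee^{\alpha\ell}$, with the expectation under the law in the denominator. Then $K(0)=K(1)=0$. Also $K''\le\eta^2t^2/4$, because $K''$ is a variance of $\ell$ under a tilted law. The function $K(\alpha)-\alpha(\alpha-1)\eta^2t^2/8$ is therefore concave and vanishes at 0 and 1. It is nonpositive for $\alpha>1$, so $d_\alpha=K(\alpha)/(\alpha-1)\le\alpha\eta^2t^2/8$.

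Since $H$ vanishes above $\ln u$, we have $\Pr[Y>\ln u+z]\le e^{-\beta z}$ for $z\ge0$. Hence
$$\mathbb E\max\{\tau/u,1\}^p\le(1-p/\beta)^{-1}\le e^{2p/\beta}.$$

For the excess, let $W=H(Y)-H(Y+1)=\sum_i\min\{1,(\ln w_i-Y)_+\}$. The inequality $1-e^{-t}\le\min\{1,t\}$ gives $X\le uW$. If $f_Y$ is the density of $Y$, then
$$\mathbb Ee^{\eta W-\beta}=\mathbb E\frac{f_Y(Y+1)}{f_Y(Y)}\le1 .$$
By Markov's inequality, $\eta W-\beta$ is stochastically dominated by a standard exponential variable, whose $L^p$ norm is at most $p$. Thus $\|W\|_{L^p}\le(\beta+p)/\eta\le 2\beta/\eta$. ∎

### 4.2. Variance of the Largest Record

**Theorem 4.2** (Single Sums). There is a bounded function $C:(0,\infty)\to[1,\infty)$, with $C(\sigma)=1+O(\sigma^{2/5})$ as $\sigma\to0$ and $C(\sigma)=1+O(1/\sigma)$ as $\sigma\to\infty$, for which the following holds. For all $a,\sigma>0$, some unbiased log-private mechanism $M$ for a single sum satisfies
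$$\operatorname{Var}M(D)\le C(\sigma)\,(e^{\sigma^2}-1)\,u(D)^2\le C(\sigma)\operatorname{OPT}(D)\qquad\text{for every }D .$$

*Proof.* The second inequality is Theorem 3.1. For the first, draw an $(\eta,\beta)$-threshold with $\beta\ge4$ and run Algorithm 1. The result is unbiased given $\tau$, and its cost is $\eta^2/4+\sigma_1^{-2}+\sigma_2^{-2}$. Here $\Gamma(\tau)=\tau^2$ and $\tau S=\tau+X$. Lemmas 3.2 and 4.1 therefore give
$$\frac{\operatorname{Var}M(D)}{u^2}\le(e^{\sigma_1^2}-1)\Big(\frac{2\beta}\eta\Big)^2+\sigma_2^2\Big(e^{2/\beta}+\frac{2\beta}{\eta}\Big)^2\mathbb E\max\{1,\xi\}^2 .\tag{2}$$

**First case: $\sigma$ in a compact subset of $(0,\infty)$.** Take $\beta=4$, $\eta=1/\sigma$ and $\sigma_1=\sigma_2=2\sigma$. The cost is $3/(4\sigma^2)$. The right side of (2), divided by $e^{\sigma^2}-1$, is continuous in $\sigma$ and hence bounded.

**Second case: $\sigma\to0$.** Take
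$$\beta=\sigma^{-2/5},\qquad\eta=\sigma^{-4/5},\qquad\sigma_1=\sigma^{4/5},\qquad\sigma_2^{-2}=\sigma^{-2}-\tfrac54\sigma^{-8/5}.$$
The cost is $\sigma^{-2}$. The first term of (2) is $O(\sigma^{12/5})$. Since $\|\max\{1,\xi\}\|_{L^2}\le1+(e^{\sigma_1^2}-1)^{1/2}$, the second term is $\sigma^2(1+O(\sigma^{2/5}))$.

**Third case: $\sigma\to\infty$.** Many records may now exceed the threshold, and we cannot afford lognormal noise of scale $\sigma$ on all of them. We instead release two statistics that depend on nearly separate records. Their geometric mean has half the log-variance, and we use it to carry almost all of the excess outside the largest record.

Set
$$\beta=\sigma,\qquad\eta=\sigma^{-3},\qquad\epsilon=\sigma^{-5},\qquad\sigma_2=2\sigma^3,\qquad\sigma_1^2=\frac{1+\epsilon^2}{\sigma^{-2}-\sigma^{-6}/2}=\sigma^2+O(\sigma^{-2}).$$
Draw an $(\eta,\beta)$-threshold $\tau$, and let $C_1$ and $X=X_1$ be as in Algorithm 1. Let $v=\max\{\tau,u\}$. Let $X'=X-(v-\tau)$, which is the excess of all records but a largest one. Define
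$$s_1=v+\epsilon X',\qquad s_2=\tau+X',\qquad\tilde s_i=s_ie^{\sigma_1Z_i-\sigma_1^2/2},\qquad g=e^{\sigma_1^2/4}\sqrt{\tilde s_1\tilde s_2},$$
and output
$$M(D)=C_1-(2-\epsilon)\tau+\tilde s_1+(1-\epsilon)\,g\sqrt{s_2/s_1}+\sigma_2\big(\tau+g/\sqrt\epsilon\big)Z_3 .$$

We first check privacy. A record below $\tau$ moves neither $s_i$. Above $\tau$, the largest record moves $\ln s_1$ at a rate in $[0,1]$ and leaves $s_2$ fixed. Any other record above $\tau$ moves $\ln s_1$ at a rate in $[0,\epsilon]$ and $\ln s_2$ at a rate in $[0,1]$. The pair $(\tilde s_1,\tilde s_2)$ therefore has cost $(1+\epsilon^2)/\sigma_1^2$.

Because $s_2\le s_1/\epsilon$, the derivative of $\sqrt{s_2/s_1}$ is at most $1/(2\sqrt\epsilon)$ in absolute value. Also $|\dot C_1|\le\tau$. So the last stage has cost $\sigma_2^{-2}$, and the total cost is $\sigma^{-2}$.

Given $\tau$, we have $\mathbb Eg=\sqrt{s_1s_2}$ and $\mathbb Eg^2=e^{\sigma_1^2/2}s_1s_2$. Moreover,
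$$C_1-(2-\epsilon)\tau+s_1+(1-\epsilon)s_2=C_1+X=Q(D).$$
Hence $M(D)-Q(D)$ is the sum of three centered terms:
$$\tilde s_1-s_1,\qquad(1-\epsilon)\big(g\sqrt{s_2/s_1}-s_2\big),\qquad\sigma_2\big(\tau+g/\sqrt\epsilon\big)Z_3 .$$
Lemma 4.1 gives $\|s_1\|_{L^2}\le(1+O(1/\sigma))u$ and $\|s_2\|_{L^2}=O(\sigma^4u)$. The first term thus has $L^2$ norm at most $(1+O(1/\sigma))(e^{\sigma^2}-1)^{1/2}u$. The other two have $L^2$ norm $O(\sigma^8e^{\sigma^2/4}u)$, which is exponentially smaller. The triangle inequality completes the proof. ∎

**Example 4.3.** Take 10,000 establishments with 9 employees each, and let $a=1$ and $\sigma=1/2$. The log transformation mechanism has a standard deviation of about 48,000. With the unoptimized parameters of the first case, (2) bounds our standard deviation by 121 under the same guarantee. The lower bound from Theorem 3.1 is about 5.3.

## 5. A Lower Bound for Overlapping Sums

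From here on, $\sigma$ is fixed and implied constants may depend on it.

Suppose each establishment has $k$ binary attributes, encoded as $v\in\{\pm1\}^k$, and we publish one groupby sum for each attribute. The corresponding column is
$$A(v)=\Big(\frac{\mathbf 1+v}{2},\frac{\mathbf 1-v}{2}\Big)\in\{0,1\}^{2k},\qquad\|A(v)\|^2=k .$$
The workload with all $2^k$ such columns consists of the *one-way marginals*.

A standard packing argument [Hardt and Talwar, 2010] needs answers that lie farther apart than the error. On our hard databases the error may be far larger than the answer. We pack cones instead: a nearly unbiased output must occasionally point toward the true answer, unless its second moment is very large.

**Lemma 5.1** (Cones with Little Overlap). Let $n\ge2$, $k\ge1$ and $\lambda=\sqrt{8\ln n}$. There are $v_1,\dots,v_n\in\{\pm1\}^k$ such that every $y\in\mathbb R^k$ belongs to fewer than $k$ of the cones
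$$\mathcal C_j=\{y:\langle y,v_j\rangle>\lambda\|y\|\}.$$

*Proof.* Choose the vectors independently and uniformly. Fix a set $J$ of $k$ indices, and let $G_1,\dots,G_k$ be the coordinates of $k^{-1/2}\sum_{j\in J}v_j$. If the cones indexed by $J$ share a point, then $\|\sum_{j\in J}v_j\|>k\lambda$, that is, $\sum_iG_i^2>k\lambda^2$.

The $G_i$ are independent and satisfy $\mathbb Ee^{tG_i}\le e^{t^2/2}$. Therefore
$$\mathbb Ee^{G_i^2/4}=\mathbb Ee^{G_iZ/\sqrt2}\le\mathbb Ee^{Z^2/4}=\sqrt2 .$$
So these cones share a point with probability at most $2^{k/2}n^{-2k}$. A union bound over at most $n^k$ sets $J$ gives a failure probability of at most $(\sqrt2/n)^k<1$. ∎

**Theorem 5.2** (Error on One-Record Databases). Let $n\ge2$, $L=\ln n$ and $k\ge512L$. Consider a workload whose columns include $A(v_1),\dots,A(v_n)$, with $v_j$ from Lemma 5.1. Let $M$ satisfy $P$-PRzCDP for a policy $P$ that depends on the record's value, and let $x>0$ satisfy
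$$\sqrt{P(x)}\le\sqrt L-3\sqrt{\ln k}.$$
Let $D_j$ consist of one record with value $x$ and column $A(v_j)$. If $\|\mathbb EM(D_j)-Q(D_j)\|\le\frac14\|Q(D_j)\|$ for all $j$, then for some $j$,
$$\operatorname{err}(M,D_j)\ge\frac{x^2k^2}{1024L}.$$

*Proof.* Let $Y(D)\in\mathbb R^k$ be the first half of $M(D)$ minus the second half. This linear map has norm $\sqrt2$ and sends $A(v)$ to $v$. By Lemma 5.1, some $j$ has
$$p_0:=\Pr[Y(\emptyset)\in\mathcal C_j]\le k/n .$$
For this $j$, write $Y=Y(D_j)$, $p=\Pr[Y\in\mathcal C_j]$ and $V=\mathbb E\|Y\|^2$. We may assume $V<\infty$.

The bias assumption gives $\|\mathbb EY-xv_j\|\le x\sqrt k/2$. Splitting according to whether $Y\in\mathcal C_j$ and using Cauchy–Schwarz, we get
$$\frac{xk}{2}\le\mathbb E\langle Y,v_j\rangle\le\lambda\sqrt V+\sqrt{kVp}.$$

Suppose that $\sqrt V\le xk/(4\lambda)$. Then $p\ge\lambda^2/k\ge1/k$. Hölder's inequality and privacy give $p\le(e^{\alpha P(x)}p_0)^{(\alpha-1)/\alpha}$, so
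$$\ln\frac1{p_0}\le\inf_{\alpha>1}\Big(\alpha P(x)+\frac{\alpha}{\alpha-1}\ln k\Big)=\Big(\sqrt{P(x)}+\sqrt{\ln k}\Big)^2 .$$
The hypothesis on $x$ implies $L\ge9\ln k$, and we obtain
$$\sqrt L-\sqrt{\ln k}\le\sqrt{L-\ln k}\le\sqrt{P(x)}+\sqrt{\ln k}\le\sqrt L-2\sqrt{\ln k}.$$
This is a contradiction, so $\sqrt V>xk/(4\lambda)$. Since $k\ge64\lambda^2$,
$$\sqrt{2\operatorname{err}(M,D_j)}\ge\big(\mathbb E\|Y-xv_j\|^2\big)^{1/2}\ge\frac{xk}{4\lambda}-x\sqrt k\ge\frac{xk}{8\lambda}.$$
Squaring and substituting $\lambda^2=8L$ gives the result. ∎

**Corollary 5.3** (Lower Bounds on the Ratio).

1. Let $\mu=\min\{\ln m,\sigma\sqrt{8\ln N}\}$. If $\mu$ is large enough in terms of $\sigma$, then $\ln R(N,m)\ge\mu-9\sigma\sqrt\mu$.
2. For the one-way marginals on $k$ attributes, every unbiased log-private mechanism has ratio $\Omega(k/\ln^2k)$ as $k\to\infty$.

*Proof.* Put $x=a(e^t-1)$, so that $\sqrt{P(x)}=t/(\sqrt2\sigma)$. Suppose that
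$$k\ge512L,\qquad0<t\le\sqrt2\,\sigma\big(\sqrt L-3\sqrt{\ln k}\big),\qquad e^{2t}\le4k.\tag{3}$$
If all columns have the form $A(v)$, the matrix $a^2kI_{2k}+a^2e^{2t}A(v_j)A(v_j)^\top$ is feasible for $\Gamma(u(D_j))$. Its trace is at most $6a^2k^2$. By Corollary 3.3, $\operatorname{OPT}(D_j)=O(a^2k^2)$. Theorem 5.2 then forces a ratio of $\Omega((e^t-1)^2/L)$.

For the first claim, use only the columns $A(v_1),\dots,A(v_n)$, with
$$n=\lfloor e^{\mu^2/8\sigma^2}\rfloor\le N,\qquad k=\lfloor e^\mu/2\rfloor\le m/2,\qquad t=\sqrt2\,\sigma\big(\sqrt L-3\sqrt{\ln k}\big).$$
Then $L=O(\mu^2)$ and $\mu-6\sqrt2\,\sigma\sqrt\mu-o(1)\le2t\le\mu$. So (3) holds for large $\mu$, and the claim follows because $6\sqrt2<9$.

For the second claim, take $t=\frac12\ln k$ and the least $n$ that satisfies the middle condition of (3). Then $L=O(\ln^2k)$, and (3) holds for large $k$. ∎

## 6. Mechanisms for Overlapping Sums

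### 6.1. Few Queries

When there are few queries, one threshold for the whole database is enough.

**Theorem 6.1** (Ratio Linear in the Number of Queries). Every workload of $m$ queries has an unbiased log-private mechanism with ratio $O(m)$.

*Proof.* Multiply each size in cell $j$ by $\|A_j\|$. Draw a $(1/\sigma,4)$-threshold $\tau$ for these numbers, with floor $a_0=a\max_j\|A_j\|$. Rescaling preserves changes in log size, and records of value 0 are at or below the floor, so Lemma 4.1 applies.

Run Algorithm 1 with $\tau_j=\tau/\|A_j\|\ge a$ and $\sigma_1=\sigma_2=2\sigma$. The total cost is $3/(4\sigma^2)$. We have $\Gamma(\tau_1,\dots,\tau_N)\le m\tau^2$ and $\tau S=\tau+X$, where $X$ is the rescaled excess. Lemmas 3.2 and 4.1 bound the error by $O(m)\max_ju_j^2\|A_j\|^2$. By (1) and Theorem 3.1, this is $O(m)\operatorname{OPT}(D)$. ∎

### 6.2. Online Covering

Noisy log sizes in $N$ cells err by as much as $\sigma\sqrt{2\ln N}$ in either direction. Simultaneous upper confidence bounds can therefore overshoot by twice that amount. Using them as thresholds can inflate the variance by $\exp(2\sigma\sqrt{8\ln N})$, roughly the square of our lower bound.

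We avoid confidence bounds by passing through the cells in order while growing a noise ellipsoid. The part of a cell's contribution that the current ellipsoid covers needs no separate treatment. The remainder receives its own randomization. The next lemma shows that the remainders are small in total.

Its square-root update is familiar from adaptive gradient methods [Duchi et al., 2011], and Nikolov et al. [2026] develop online factorization for private query release. We claim no novelty for the update, and we prove the form that we need.

**Lemma 6.2** (Online Covering). Let $\delta>0$, and let weights $b_1,\dots,b_N>0$ arrive in order. There are matrices $\delta I=\Sigma_0\preceq\Sigma_1\preceq\dots\preceq\Sigma_N$, with $\Sigma_j$ determined by $b_1,\dots,b_j$, such that $b_jA_j\in\mathcal E(\Sigma_j)$ and $\operatorname{tr}\Sigma_N\le m\delta+2\Gamma(b)$. Moreover, for every $J\subseteq[N]$,
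$$\sum_{j\in J}\operatorname{dist}\big(b_jA_j,\mathcal E(\Sigma_{j-1})\big)^2\le2\,\Gamma(b\mathbf 1_J),$$
where $b\mathbf 1_J$ equals $b$ on $J$ and is zero elsewhere.

*Proof.* Write $V_j=b_jA_j$ and $B_0=\delta^2I$. Set $B_j=B_{j-1}+\nu_jV_jV_j^\top$, where $\nu_j\ge0$ is the least number for which $V_j^\top B_j^{-1/2}V_j\le1$. Such a number exists because $V^\top(B+\nu VV^\top)^{-1/2}V$ is continuous in $\nu$ and at most $\|V\|/\sqrt\nu$.

Let $\Sigma_j=B_j^{1/2}$. Then $V_j\in\mathcal E(\Sigma_j)$, and the $\Sigma_j$ increase because the square root is operator monotone. By the minimality of $\nu_j$,
$$t_j:=\operatorname{tr}(\Sigma_j-\Sigma_{j-1})=\frac12\int_0^{\nu_j}V_j^\top\big(B_{j-1}+\nu V_jV_j^\top\big)^{-1/2}V_j\,d\nu\ \ge\ \frac{\nu_j}{2}.$$

Fix $J$ and let $T=\sum_{j\in J}t_j$. Deleting from $B_{j-1}$ the rank-one terms with indices outside $J$ can only increase the integral, since $B\mapsto B^{-1/2}$ is operator decreasing. The modified integrals for $j\in J$ telescope. If $W$ has columns $\sqrt{\nu_j}V_j$ for $j\in J$, this gives
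$$T\le\operatorname{tr}(\delta^2I+WW^\top)^{1/2}-m\delta\le\|W\|_*,$$
where $\|\cdot\|_*$ is the nuclear norm.

Let $\Sigma^*$ attain $\Gamma(b\mathbf 1_J)$. For $j\in J$, write $V_j=(\Sigma^*)^{1/2}z_j$ with $\|z_j\|\le1$. The nuclear norm of a product is at most the product of the Frobenius norms, so
$$T^2\le\Gamma(b\mathbf 1_J)\sum_{j\in J}\nu_j\le2\,\Gamma(b\mathbf 1_J)\,T .$$
Thus $T\le2\Gamma(b\mathbf 1_J)$. Taking $J=[N]$ gives the trace bound.

Finally, for every $y$,
$$\langle y,V_j\rangle\le\sqrt{y^\top\Sigma_jy}\le\sqrt{y^\top\Sigma_{j-1}y}+\sqrt{t_j}\,\|y\| .$$
Comparing support functions shows that $V_j$ is within distance $\sqrt{t_j}$ of $\mathcal E(\Sigma_{j-1})$. ∎

### 6.3. The Residual Mechanism

We next define the part of $A_j$ that $\Sigma_{j-1}$ fails to cover at scale $v>0$. Let
$$h_j(v)=\operatorname{dist}\big(A_j,v^{-1}\mathcal E(\Sigma_{j-1})\big),\qquad F_j(v)=v^2h_j(v)^2=\operatorname{dist}\big(vA_j,\mathcal E(\Sigma_{j-1})\big)^2 .$$
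Both functions are nondecreasing, and $h_j\le\|A_j\|$.

For each integer $\ell$, let $r_{j\ell}$ minimize $\|A_j-r\|_{\Sigma_{j-1}}$ subject to $\|r\|\le2^\ell$. If $h_j(v)>0$, put $\ell(v)=\lceil\log_2h_j(v)\rceil$ and define
$$r_j(v)=r_{j,\ell(v)},\qquad K_j(v)=v^2\sum_{\ell\le\ell(v)}r_{j\ell}r_{j\ell}^\top .$$
If $h_j(v)=0$, set both to zero. We call $r_j(v)$ the *residual*.

By the definition of $h_j$, some $r$ of length $h_j(v)$ has $\|A_j-r\|_{\Sigma_{j-1}}\le1/v$. It follows that
$$\|r_j(v)\|\le2h_j(v),\qquad v\big(A_j-r_j(v)\big)\in\mathcal E(\Sigma_{j-1}).\tag{4}$$
The monotonicity of $h_j$ and a geometric sum give
$$c^2r_j(v)r_j(v)^\top\preceq K_j(c)\ \text{ for }v\le c,\qquad\operatorname{tr}K_j(c)\le\tfrac{16}3F_j(c).\tag{5}$$

The mechanism deliberately underestimates each cell's scale. It usually omits the cell's residual, and compensates by giving it a large weight when the estimate happens to be high. Let $\phi(t)=\min\{1,t_+\}$.

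> **Algorithm 2: Residual mechanism**
>
> *Input:* database $D$, parameters $\eta,\beta,\sigma_1,\sigma_2,z>0$. Let $\theta=\mathbb E\,\phi(\sigma_1(Z-z))$.
>
> 1. Independently in each cell, draw an $(\eta,\beta)$-threshold $\tau_j$. Set $s_j=\tau_j+X_j$, with $X_j$ as in Algorithm 1.
> 2. Set $c_j=s_je^{\sigma_1(Z_j-z)}$ and $b_j=\max\{\tau_j,e^{\sigma_1^2}c_j\}$.
> 3. Apply Lemma 6.2 to $b_1,\dots,b_N$ with $\delta=a^2\|A_1\|^2/m$. Set $\Sigma=\Sigma_N+\theta^{-2}\sum_jK_j(c_j)$.
> 4. Set $\rho_j=\int_0^{s_j}r_j(v)\,dv$ and $\psi_j=\theta^{-1}\phi(\ln(c_j/s_j))$.
> 5. Output $Q(D)+\sum_j(\psi_j-1)\rho_j+\mathcal N(0,9\sigma_2^2\Sigma)$.

**Lemma 6.3** (Guarantees for the Residual Mechanism). For $\beta\ge4$, Algorithm 2 is unbiased and has cost $\eta^2/4+\sigma_1^{-2}+\sigma_2^{-2}$. Its error is at most
$$27\sigma_2^2\,\mathbb E\Gamma(b)+(4+48\sigma_2^2)\,\theta^{-2}\,\mathbb E\sum_jF_j(c_j).$$

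*Proof.* A record affects only its own cell's threshold, so releasing all the $\tau_j$ has cost $\eta^2/4$. Given the thresholds, $\dot s_j=0$ if $w<\tau_j$, and $\dot s_j=w\le s_j$ if $w>\tau_j$. Releasing all the $c_j$ therefore has cost $\sigma_1^{-2}$.

Now hold the $\tau_j$ and $c_j$ fixed. This fixes $\Sigma$ and all the functions $r_j$. For a record in cell $j$ with $w<\tau_j$, the mean in Step 5 has derivative $wA_j$. Its $\Sigma$-norm is at most 1 because $w\le b_j$. For $w>\tau_j$, the derivative is
$$\frac w{s_j}\Big[s_j\big(A_j-r_j(s_j)\big)+\psi_js_jr_j(s_j)-\theta^{-1}\phi'\big(\ln(c_j/s_j)\big)\rho_j\Big].$$
By (4), the first term in brackets has $\Sigma$-norm at most 1. The other two vanish if $s_j>c_j$. If $s_j\le c_j$, then (5) gives $\|r_j(v)\|_\Sigma\le\theta/c_j$ for all $v\le s_j$, so each of them has $\Sigma$-norm at most 1. The derivative thus has $\Sigma$-norm at most 3, and Step 5 has cost $\sigma_2^{-2}$.

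For accuracy, fix $D$. Let $\mathcal F_{j-1}$ be generated by all the thresholds and $Z_1,\dots,Z_{j-1}$. Then $s_j$, $\rho_j$ and the function $F_j$ are determined by $\mathcal F_{j-1}$. The weight $\psi_j=\theta^{-1}\phi(\sigma_1(Z_j-z))$ is independent of $\mathcal F_{j-1}$, with mean 1 and variance at most $1/\theta$. By (4),
$$\|\rho_j\|^2\le4F_j(s_j)\le4s_j^2\|A_j\|^2,$$
and Lemma 4.1 shows that $s_j$ and $b_j$ are square integrable. The vectors $(\psi_j-1)\rho_j$ are therefore square-integrable martingale differences.

Since $\Pr[c_j\ge s_j\mid\mathcal F_{j-1}]\ge\theta$, we have $\mathbb EF_j(c_j)\ge\theta\,\mathbb EF_j(s_j)$. Hence
$$\mathbb E\Big\|\sum_j(\psi_j-1)\rho_j\Big\|^2\le\frac4\theta\,\mathbb E\sum_jF_j(s_j)\le\frac4{\theta^2}\,\mathbb E\sum_jF_j(c_j).$$

The Gaussian noise is conditionally centered and contributes $9\sigma_2^2\,\mathbb E\operatorname{tr}\Sigma$. As $b_1\ge a$, inequality (1) gives $m\delta\le\Gamma(b)$. Lemma 6.2 and (5) then yield
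$$\operatorname{tr}\Sigma\le3\Gamma(b)+\tfrac{16}3\theta^{-2}\sum_jF_j(c_j),$$
which has finite expectation. This proves both unbiasedness and the error bound. ∎

**Theorem 6.4** (Ratio of the Residual Mechanism). Let $N$ be large enough in terms of $\sigma$, and let $\mu=\sigma\sqrt{8\ln N}$. Every workload with at most $N$ cells has an unbiased log-private mechanism with ratio at most $\exp(\mu-\frac12\sigma\sqrt\mu)$.

*Proof.* Let $L=\ln N$. Run Algorithm 2 with
$$\eta=L^{-1/4},\qquad\beta=2L,\qquad\sigma_2=2L^{1/4},\qquad\sigma_1^{-2}=\sigma^{-2}-\tfrac12L^{-1/2},\qquad z=\tfrac13\sqrt\mu .$$
The cost is $\sigma^{-2}$, and $\sigma\le\sigma_1\le\sigma+O(L^{-1/2})$. Also
$$\theta\ge\Pr[Z\ge z+1/\sigma_1]\ge e^{-\mu/18-O(\sqrt\mu)},$$
so $\theta^{-2}\le e^{\mu/8}$ for large $N$.

Fix $D$. Write $u=u(D)$ and $U=\max_js_j/u_j$. Lemma 4.1 with $p=L$ gives $\|s_j/u_j\|_{L^p}=O(L^{5/4})$. Since $N^{1/L}=e$,
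$$\mathbb EU^2\le\Big(\sum_j\mathbb E(s_j/u_j)^L\Big)^{2/L}=O(L^{5/2}).$$
In the same way, with $p=\sqrt{2L}/\sigma_1\ge2$,
$$\mathbb E\max_je^{2\sigma_1Z_j}\le\big(Ne^{p^2\sigma_1^2/2}\big)^{2/p}=e^{2\sigma_1\sqrt{2L}}=O(e^\mu).$$
The $Z_j$ are independent of $U$, and $b_j\le s_j\max\{1,e^{\sigma_1^2+\sigma_1(Z_j-z)}\}$. By (1),
$$\mathbb E\Gamma(b)=O\big(L^{5/2}e^{\mu-2\sigma z}\big)\,\Gamma(u).\tag{6}$$

It remains to bound $\mathbb E\sum_jF_j(c_j)$. Let $z_1=\sqrt{L/2}$, so that $\sigma_1z_1=\mu/4+O(1)$. Let $J=\{j:Z_j\le z_1\}$.

**First case: $j\in J$.** Here $c_j\le b_j=O(e^{\mu/4})\,Uu_j$. Lemma 6.2 holds for all subsets at once, so it applies to the random set $J$. Together with (1), it gives
$$\mathbb E\sum_{j\in J}F_j(c_j)\le2\,\mathbb E\Gamma(b\mathbf 1_J)=O\big(L^{5/2}e^{\mu/2}\big)\,\Gamma(u).\tag{7}$$

**Second case: $j\notin J$.** Condition on $\mathcal F_{j-1}$, and let $g(y)=F_j(s_je^{\sigma_1(y-z)})$. For $y>z_1$, the standard Gaussian density at $y$ is at most $e^{\sigma_1^2/2-\sigma_1z_1}$ times its value at $y-\sigma_1$. Therefore
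$$\mathbb E\big[g(Z_j)\mathbf 1\{Z_j>z_1\}\big]\le O(e^{-\mu/4})\,\mathbb E\,g(Z_j+\sigma_1).$$
Now $g(Z_j)=F_j(c_j)$ and $g(Z_j+\sigma_1)=F_j(e^{\sigma_1^2}c_j)\le F_j(b_j)$. Removing the conditioning, summing over $j$, and applying Lemma 6.2 gives
$$\mathbb E\sum_{j\notin J}F_j(c_j)=O(e^{-\mu/4})\,\mathbb E\Gamma(b).\tag{8}$$

Substituting (6)–(8) and $\theta^{-2}\le e^{\mu/8}$ into Lemma 6.3, we obtain
$$\operatorname{err}(M,D)=O(L^3)\Big(e^{\mu-\frac23\sigma\sqrt\mu}+e^{5\mu/8}\Big)\Gamma(u).$$
Since $L=O(\mu^2)$, Theorem 3.1 gives the stated ratio for large $N$. ∎

Combining the upper and lower bounds yields the main theorem.

**Theorem 6.5** (The Price of Adaptation). Fix $a,\sigma>0$. As $N\to\infty$,
$$\ln R(N,\infty)=\sigma\sqrt{8\ln N}-\Theta\big((\ln N)^{1/4}\big).$$
More generally, for all $N,m\ge1$ and $\mu=\min\{\ln m,\sigma\sqrt{8\ln N}\}$,
$$\ln R(N,m)=\mu+O(1+\sqrt\mu).$$
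The implied constants depend only on $\sigma$.

*Proof.* The first statement follows from Corollary 5.3 and Theorem 6.4. For the second, Theorems 6.1 and 6.4 and the monotonicity of $R$ in $N$ give $\ln R\le\mu+O(1)$. The lower bound follows from Corollary 5.3 when $\mu$ is large, and from $R\ge1$ otherwise. ∎

**Example 6.6.** For the one-way marginals on $k$ binary attributes, Corollary 5.3 and Theorem 6.1 place the best ratio between $\Omega(k/\ln^2k)$ and $O(k)$. For these tables, no unbiased log-private mechanism improves on the ratio of the single-threshold mechanism by more than a factor of $O(\ln^2k)$.

## 7. Conclusion

Multiplicative protection does not require an unbiased sum to have noise proportional to the total. The variance can be brought within a universal constant of what the log transformation mechanism would incur on the largest record alone, and it cannot be brought below that level. For overlapping sums, the optimal error on each database is a weighted factorization norm, up to a factor depending on $\sigma$. For fixed $\sigma$ and the worst workload, adapting to the weights costs a factor of $\exp(\sigma\sqrt{8\ln N}-\Theta((\ln N)^{1/4}))$.

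The workload bounds are asymptotic, and we have not optimized their constants or evaluated the mechanisms empirically. With $\mu=\sigma\sqrt{8\ln N}$, our proofs place the second-order term between $\frac12\sigma\sqrt\mu$ and $9\sigma\sqrt\mu$, and its exact coefficient remains open. It also remains to find the best ratio for each individual workload, and to determine how much can be gained by allowing a bias as large as the answer.
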